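\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill $\blacksquare$\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Intermediate Eigenvalues of a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a positive semidefinite $n\times n$ matrix has Kruskal rank at least $k$, and
another has rank at least $r$ and no zero diagonal entry, then their Hadamard
product has at least $k+r-1$ positive eigenvalues, provided that $k+r-1\le n$.
We ask how small the last of these can be. For $k\ge2$, we show that the known
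lower bounds for the smallest eigenvalue, which concern the case $k+r-1=n$,
extend to the $(k+r-1)$th largest eigenvalue in every dimension, with a loss of
less than a factor of $9$. There is no loss if $k=2$. For $k=1$ and complex
matrices the extension is false, and the best constant has order $1/r$.
We also bound the number of negative eigenvalues when one factor is indefinite,
and give an application to array signal processing.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Hadamard product $A\circ B=[a_{ij}b_{ij}]$ of two positive semidefinite
$n\times n$ matrices is positive semidefinite \cite{Schur}, and it often has
larger rank than either factor. Let $k_A$ be the Kruskal rank of $A$ and let
$r_B$ be the rank of $B$. If neither matrix has a zero diagonal entry, then
\begin{equation}\label{eq:rank}
r_{A\circ B}\ge\min\{n,\,k_A+r_B-1\}.
\end{equation}
This is the positivity criterion of \cite[Theorem 3]{YST} and
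\cite[Theorem 4]{HY}, applied to a principal submatrix in which $B$ keeps its
rank. For example, with $c=1/\sqrt2$, take
\begin{equation}\label{eq:first}
A=B=\begin{bmatrix}1&c&0&-c\\c&1&c&0\\0&c&1&c\\-c&0&c&1\end{bmatrix},
\qquad
A\circ B=\frac12\begin{bmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{bmatrix}.
\end{equation}
Here $k_A=r_B=2$, and the eigenvalues of $A\circ B$ are $2,1,1,0$. No bound for
the smallest eigenvalue says anything about this product. The eigenvalue
that \eqref{eq:rank} concerns is the third one.

Let $\mu_k(A)$ be the least eigenvalue that occurs among the $k\times k$
principal submatrices of $A$. Horn, Luo, Xu, and Yang \cite[Theorem 2]{HLXY}
proved that
\begin{equation}\label{eq:HLXY}
\lambda_{\min}(A\circ B)\ge\mu_{n-r+1}(A)\,\lambda_r(B)\min_i(P_r)_{ii},
\end{equation}
in which $P_r$ is a leading rank-$r$ spectral projection of $B$. This quantifies
\eqref{eq:rank} when the product is forced to be nonsingular. Luo and Yang
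\cite[Theorem 1.1]{LY} then proved that
\begin{equation}\label{eq:LY}
\mu_{k+r-1}(A\circ B)\ge\mu_k(A)\,\mu_r(B),\qquad k+r-1\le n,
\end{equation}
which is a sharp form of the robust Kruskal rank estimates used in tensor
decomposition \cite{BCV}. It bounds $\lambda_{k+r-1}(A\circ B)$ as well, but it
needs both Kruskal ranks; one repeated column in $B$ makes it trivial for every
$r\ge2$. One can also apply \eqref{eq:HLXY} to a principal submatrix of order
$k+r-1$. However, deleting even one row and column can shrink $\lambda_r(B)$ by a
factor comparable to $n$; see Example~\ref{ex:submatrix}.

It is therefore natural to ask whether all of \eqref{eq:rank} has a quantitative
form with a constant that is independent of $n$, $k$, and $r$. We show that it
does if $k\ge2$. For $r\le r_B$ and $k+r-1\le n$, our main result implies that
\begin{equation}\label{eq:intro}
\lambda_{k+r-1}(A\circ B)\ge\tfrac19\,\mu_k(A)\,\lambda_r(B)\min_i(P_r)_{ii}.
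\end{equation}
If $B$ has unit diagonal and $r\le n/\lambda_1(B)$, it gives the simpler bound
$\lambda_{k+r-1}(A\circ B)\ge\mu_k(A)/9$, which is optimal within a factor of $9$
for each such $B$. The constant improves to $1$ if $k=2$ or $k+r-1=n$. We have
not determined whether it can always be taken to be $1$. For $k=1$, in contrast,
no positive constant makes \eqref{eq:intro} true for all complex matrices.

Section~\ref{sec:notation} fixes notation and states the main result, which is
proved in Section~\ref{sec:proof}. Section~\ref{sec:sharp} discusses sharpness,
the case $k=1$, and indefinite factors. Section~\ref{sec:examples} contains
examples, Section~\ref{sec:array} contains an application, and
Section~\ref{sec:conclusion} states the question that remains.

\section{Notation, basic facts, and main result}\label{sec:notation}

We write $M_n$ for the $n\times n$ complex matrices, $\succeq$ for the Loewner
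order, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_t$ for a standard
basis vector. The eigenvalues of a Hermitian $H\in M_n$ are
$\lambda_1(H)\ge\cdots\ge\lambda_n(H)$, its principal submatrix on an index set
$T$ is $H[T]$, and
\[
\mu_k(H)=\min_{|T|=k}\lambda_{\min}(H[T]).
\]
If $A\succeq0$, then $\mu_k(A)>0$ exactly when $k\le k_A$. A \emph{correlation
matrix} is a positive semidefinite matrix with unit diagonal.

Let $\nu(H)$ be the number of negative eigenvalues of $H$. It is the largest
dimension of a subspace on which $H$ is negative definite. Hence it does not
decrease under sufficiently small Hermitian perturbations, $H\succeq K$ implies
$\nu(H)\le\nu(K)$, and
\begin{equation}\label{eq:interlace}
\nu(H)\le\nu(H[T])+n-|T|.
\end{equation}

For a positive integer $r$, let $\cP_r$ be the set of matrices $Z$, of any order,
such that $0\preceq Z\preceq I$ and $\tr Z=r$. These are the convex combinations
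of rank-$r$ orthogonal projections; this familiar fact also follows from
Lemma~\ref{lem:round}. The next result is \cite[Theorem 5]{HLXY} for projections,
and it extends to $\cP_r$ by taking convex combinations.

\begin{theorem}\label{thm:prior}
Let $C\in M_n$ be Hermitian and let $Z\in M_n$ belong to $\cP_r$. If
$\mu_{n-r+1}(C)\ge0$, then $C\circ Z\succeq0$.
\end{theorem}

We measure the second factor with the spectral truncation of \cite{LY}. Let
$B=\sum_a\lambda_a\mathbf u_a\mathbf u_a^*\succeq0$ be a spectral decomposition
and let $1\le r\le r_B$. Let $\tau$ be the largest number such that
$\sum_a\min\{\lambda_a,\tau\}\ge r\tau$, and put
\[
B_r=\sum_a\min\{\lambda_a,\tau\}\,\mathbf u_a\mathbf u_a^*,\qquad
\beta_r(B)=\min_i(B_r)_{ii}.
\]
Then $\tau\ge\lambda_r(B)>0$, and maximality gives $\tr B_r=r\tau$. Thus
$B_r/\tau\in\cP_r$, the matrices $B$ and $B_r$ have the same range, and
$B\succeq B_r\succeq\lambda_r(B)P_r$, in which
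$P_r=\sum_{a\le r}\mathbf u_a\mathbf u_a^*$. In particular, $\beta_r(B)>0$ if $B$
has no zero diagonal entry, and
\begin{equation}\label{eq:beta}
\beta_r(B)\ge\lambda_r(B)\min_i(P_r)_{ii}.
\end{equation}
It is shown in \cite[Lemma 2.2]{LY} that $\beta_r(B)\ge\mu_r(B)$ as well. If
$r\lambda_1(B)\le\tr B$, then $B_r=B$.

\begin{theorem}\label{thm:main}
Let $A,B\in M_n$ be positive semidefinite. Suppose that $k\ge2$, $1\le r\le r_B$,
and $k+r-1\le n$. Put
\[
s=n-k-r+2,\qquad h=\max\{k-1,s\},\qquad q=\min\{s,r_B\}.
\]
Let $\gamma=1$ if $k=2$ or $s=1$, and let $\gamma=h^2/(n-r+q)^2$ otherwise.
Then $\gamma>1/9$, and
\begin{equation}\label{eq:matrix}
A\circ B-\gamma\,\mu_k(A)(I\circ B_r)
\end{equation}
has at least $k+r-1$ nonnegative eigenvalues. Consequently,
\begin{equation}\label{eq:main}
\lambda_{k+r-1}(A\circ B)\ge\gamma\,\mu_k(A)\,\beta_r(B).
\end{equation}
\end{theorem}

Together with \eqref{eq:beta}, this gives \eqref{eq:intro}. The case $s=1$ is
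known: it is the argument of \cite{HLXY,LY}, and it yields \eqref{eq:HLXY} for
$r<n$. If $r=r_B$, then $h\ge s$ and $q\le r$ show that
\[
\gamma\ge\Bigl(1-\frac{k+r-2}{n}\Bigr)^2,
\]
so the loss is negligible when $k$ and $r_B$ are small compared with $n$.

\begin{corollary}\label{cor:corr}
Let $A\in M_n$ be positive semidefinite, let $B\in M_n$ be a correlation matrix,
and suppose that $1\le r\le n/\lambda_1(B)$. Then
\begin{equation}\label{eq:corr}
\lambda_{k+r-1}(A\circ B)\ge\tfrac19\,\mu_k(A),\qquad k\in\{2,\ldots,n-r+1\}.
\end{equation}
If $A$ is also a correlation matrix, then
\begin{equation}\label{eq:det}
\det(A\circ B)\ge9^{-n}\prod_{k=2}^{n-r+1}\mu_k(A).
\end{equation}
\end{corollary}

\section{Proof of the main result}\label{sec:proof}

The plan is to enlarge the second factor until one of its principal submatrices,
of a prescribed order, lies in $\cP_r$. Negative eigenvalues are then easy to
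count. The enlargement may be large in norm, but we only have to control its
effect on the one subspace where the theorem is supposed to fail. We begin with
the counting.

\begin{lemma}\label{lem:count}
Let $C\in M_n$ be Hermitian and suppose that $\mu_k(C)\ge0$, in which
$2\le k\le n$. Let $Y\succeq0$ and let $|T|=n-k+2$. Then either
$C\circ Y\succeq0$ or
\[
\nu(C\circ Y)<\|I-Y[T]\|_F^2.
\]
\end{lemma}

\begin{proof}
Suppose that $\nu(C\circ Y)\ge1$. Adding a small positive multiple of $I$ to $C$
does not decrease $\nu(C\circ Y)$, so we may assume that $\mu_k(C)>0$. Let $S$ be
the complement of $T$, and list its $k-2$ indices first. Let $C'$ be the Schur
complement of $C[S]$ in $C$, with $C'=C$ if $k=2$. Each $2\times2$ principal
submatrix of $C'$ is the Schur complement of $C[S]$ in a principal submatrix of
$C$ of order $k$, so it is positive definite. Since $C\succeq0\oplus C'$, the
Schur Product Theorem gives
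\[
C\circ Y\succeq0\oplus(C'\circ Y[T]),
\qquad\text{so}\qquad \nu(C\circ Y)\le\nu(C'\circ Y[T]).
\]
A positive diagonal congruence of $C'$ does not change the last number, so we may
assume that $C'$ has unit diagonal. Its entries then have modulus at most $1$, and
\[
\|I-C'\circ Y[T]\|_F^2=\|C'\circ(I-Y[T])\|_F^2\le\|I-Y[T]\|_F^2.
\]
Each negative eigenvalue of $C'\circ Y[T]$ contributes more than $1$ to the
left-hand side.
\end{proof}

The next lemma is the pivotal rounding method of \cite{DT,Srinivasan}.

\begin{lemma}\label{lem:round}
Let $\lambda_1,\ldots,\lambda_N\in[0,1]$ have integer sum $r$. There are random
variables $\xi_1,\ldots,\xi_N\in\{0,1\}$ such that $\sum_a\xi_a=r$,
$\E\xi_a=\lambda_a$, and $\E\xi_a\xi_b\le\lambda_a\lambda_b$ for $a\ne b$.
\end{lemma}

\begin{proof}
Start with $x_a=\lambda_a$. If some coordinate is not an integer, then two are
not, say $x_a$ and $x_b$. Replace them by $x_a+\delta$ and $x_b-\delta$. Here
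$\delta$ has mean zero, and its two values are the endpoints of the interval of
shifts that keep both coordinates in $[0,1]$. This preserves the sum and each
mean, lowers the mean of $x_ax_b$ by $\E\delta^2$, and preserves the mean of
every other product of two distinct coordinates. Each step creates a new integer
coordinate, so the process ends.
\end{proof}

We now show how to remove one index while remaining in $\cP_r$. For a projection,
the update and the averaging identity below are those of greedy column removal
and reverse iterative volume sampling \cite{AB,DW}. Lemma~\ref{lem:round} lets us
extend them to $\cP_r$ with positive semidefinite increments.

\begin{lemma}\label{lem:delete}
Let $Y=[y_{ij}]\in M_n$ be positive semidefinite, and suppose that
$Y[T]\in\cP_r$ and $|T|>r$. There are positive semidefinite $H_t\in M_n$,
$t\in T$, such that
\newline
(a) $\sum_{t\in T}H_t\preceq Y$;
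\newline
(b) if $y_{tt}<1$, then $\bigl(Y+\frac1{1-y_{tt}}H_t\bigr)[T\setminus\{t\}]\in\cP_r$.
\end{lemma}

\begin{proof}
Let $N=|T|$ and let $Z=Y[T]=\sum_a\lambda_a\mathbf u_a\mathbf u_a^*$ be a spectral
decomposition. We first treat the case $Y=Z$. With $\xi_a$ as in
Lemma~\ref{lem:round}, the matrix $P=\sum_a\xi_a\mathbf u_a\mathbf u_a^*$ is a
random rank-$r$ orthogonal projection with mean $Z$. Define
\[
F_t=(1-p_{tt})P+P\mathbf e_t\mathbf e_t^*P,\qquad H_t=\E F_t-(1-z_{tt})Z.
\]
Since $\sum_tF_t=(N-r+1)P$ and $\sum_t(1-z_{tt})=N-r$, we have $\sum_tH_t=Z$.

To see that $H_t\succeq0$, consider the quadratic map
$Q(X)=X\mathbf e_t\mathbf e_t^*X-x_{tt}X$ on Hermitian matrices. Then
\[
H_t=Z\mathbf e_t\mathbf e_t^*Z+\E\,Q(P-Z).
\]
The covariance matrix of $(\xi_1,\ldots,\xi_N)$ has nonpositive off-diagonal
entries and zero row sums. It is therefore
$\sum_{a<b}\omega_{ab}(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^T$ for
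some $\omega_{ab}\ge0$, and hence
\[
\E\,Q(P-Z)=\sum_{a<b}\omega_{ab}\,Q(\mathbf u_a\mathbf u_a^*-\mathbf u_b\mathbf u_b^*).
\]
Direct expansion gives
$Q(\mathbf u_a\mathbf u_a^*-\mathbf u_b\mathbf u_b^*)=\mathbf w\mathbf w^*$, in
which $\mathbf w=(\mathbf u_b)_t\mathbf u_a-(\mathbf u_a)_t\mathbf u_b$. Thus
$H_t\succeq0$.

For (b), list $t$ last and partition
\[
P=\begin{bmatrix}P'&\mathbf x\\\mathbf x^*&p\end{bmatrix},
\qquad\text{so that}\qquad F_t[T\setminus\{t\}]=(1-p)P'+\mathbf x\mathbf x^*.
\]
Idempotence gives $(P')^2=P'-\mathbf x\mathbf x^*$, $P'\mathbf x=(1-p)\mathbf x$,
and $\|\mathbf x\|^2=p(1-p)$. If $p<1$, it follows that
$P'+\mathbf x\mathbf x^*/(1-p)$ is an orthogonal projection with trace $r$; see
also \cite[Lemma 4]{HLXY}. If $p=1$, then $F_t[T\setminus\{t\}]=0$. In both cases,
$F_t[T\setminus\{t\}]$ is $1-p$ times a rank-$r$ orthogonal projection. Since
$\E(1-p)=1-z_{tt}$, deleting row and column $t$ from
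\[
Z+\frac{H_t}{1-z_{tt}}=\frac{\E F_t}{1-z_{tt}}
\]
leaves a convex combination of such projections.

In the general case, list $T$ first and write
\[
Y=\begin{bmatrix}Z&X^*\\X&Y'\end{bmatrix},\qquad
L=\begin{bmatrix}I\\XZ^\dagger\end{bmatrix},
\]
in which $Z^\dagger$ is the Moore--Penrose inverse. Since $Y\succeq0$, we have
$XZ^\dagger Z=X$ and $Y'\succeq XZ^\dagger X^*$, so $LZL^*\preceq Y$. Moreover,
$(LH_tL^*)[T]=H_t$. The matrices $LH_tL^*$ therefore have the required properties.
\end{proof}

To choose the index that is removed, we use the barrier method of Batson,
Spielman, and Srivastava \cite{BSS}, with increments of arbitrary rank as in
\cite{CHS}. Our barrier moves by a factor at each step. For $G\in M_q$ with
$0\preceq G\prec uI$, let
\[
\Psi_u(G)=\tr\bigl(G(uI-G)^{-1}\bigr)=u\tr(uI-G)^{-1}-q.
\]

\begin{lemma}\label{lem:barrier}
Suppose that $0\preceq G\prec uI$ and $\Psi_u(G)\le\psi$. Let finitely many
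$G_t\succeq0$ and $w_t\ge0$ satisfy $\sum_tG_t\preceq G$ and
$\sum_tw_t=\ell>\psi+1$. Put
\[
v=u\,\frac{\ell-\psi}{\ell-\psi-1}.
\]
There is a $t$ such that $w_t>0$, $G+G_t/w_t\prec vI$, and
$\Psi_v(G+G_t/w_t)\le\psi$.
\end{lemma}

\begin{proof}
If $G=0$, any $t$ with $w_t>0$ will do. Otherwise, let $R=(vI-G)^{-1}$ and
\[
\Delta=\Psi_u(G)-\Psi_v(G)=(v-u)\tr\bigl(G(uI-G)^{-1}R\bigr)\ge(v-u)\tr(GR^2)>0.
\]
The nonnegative numbers $c_t=(v/\Delta)\tr(G_tR^2)+\tr(G_tR)$ satisfy
\[
\sum_tc_t\le\frac v{v-u}+\Psi_v(G)\le(\ell-\psi)+\psi=\sum_tw_t.
\]
Hence $c_t\le w_t$ for some $t$ with $w_t>0$. Let $K=G_t/w_t$ and
$\theta=\tr(KR)$, so that
\begin{equation}\label{eq:choice}
v\tr(KR^2)\le(1-\theta)\Delta.
\end{equation}
If $K=0$, we are done. If not, \eqref{eq:choice} forces $\theta<1$. The matrix
$X=R^{1/2}KR^{1/2}$ satisfies $0\preceq X\preceq\theta I$. Therefore
$vI-G-K=R^{-1/2}(I-X)R^{-1/2}\succ0$ and $(I-X)^{-1}\preceq I+X/(1-\theta)$.
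It follows from \eqref{eq:choice} that
\[
\Psi_v(G+K)\le\Psi_v(G)+\frac{v\tr(KR^2)}{1-\theta}\le\Psi_v(G)+\Delta=\Psi_u(G)\le\psi,
\]
as required.
\end{proof}

\begin{theorem}\label{thm:enlarge}
Let $Z\in M_n$ belong to $\cP_r$, and let $h$ be an integer with $1\le h<n-r$.
Let $\Phi:M_n\to M_q$ be a linear map that preserves positive semidefiniteness,
and suppose that $\Phi(Z)\preceq I$. There are a matrix $Y\succeq Z$ with the same
range as $Z$, and a set $T$ of size $r+h$, such that
\[
Y[T]\in\cP_r\qquad\text{and}\qquad\Phi(Y)\preceq\Bigl(\frac{n-r+q}{h}\Bigr)^2I.
\]
\end{theorem}

\begin{proof}
Let $d=n-r$, $j=d-h\ge1$, and $\psi=hq/(j+q)$, so $0<\psi<h$. Put
\[
u_\ell=\Bigl(1+\frac q\psi\Bigr)\frac{d-\psi}{\ell-\psi},\qquad \ell\in\{h,\ldots,d\}.
\]
For $\ell=d,d-1,\ldots,h$, we construct $Y\succeq Z$ with the same range as $Z$,
and a set $T$ of size $r+\ell$, such that
\[
Y[T]\in\cP_r,\qquad\Phi(Y)\prec u_\ell I,\qquad\Psi_{u_\ell}(\Phi(Y))\le\psi.
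\]
For $\ell=d$, take $Y=Z$ and $T=\{1,\ldots,n\}$. The last condition holds because
$\Psi_{u_d}(\Phi(Z))\le q/(u_d-1)=\psi$.

Suppose that $Y$ and $T$ have been found for some $\ell>h$. Take $H_t$ from
Lemma~\ref{lem:delete}, and apply Lemma~\ref{lem:barrier} with $u=u_\ell$,
$G=\Phi(Y)$, $G_t=\Phi(H_t)$, and $w_t=1-y_{tt}$ for $t\in T$. Its hypotheses hold
because $\sum_{t\in T}w_t=|T|-r=\ell\ge h+1>\psi+1$, and it gives $v=u_{\ell-1}$.
For the resulting $t$, replace $Y$ by $Y+H_t/w_t$ and $T$ by $T\setminus\{t\}$.
The range does not change, since $0\preceq H_t\preceq Y$. This completes the
induction. Finally,
\[
u_h=\Bigl(1+\frac q\psi\Bigr)\Bigl(1+\frac j{h-\psi}\Bigr)
=\Bigl(1+\frac{j+q}h\Bigr)^2=\Bigl(\frac{d+q}h\Bigr)^2,
\]
which is the asserted constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n-r=s+k-2<2h$ and $q\le h$, so $\gamma>1/9$. Notice also that $h=n-r$ if
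$k=2$ or $s=1$, and that $h<n-r$ otherwise.

Let $\mu=\mu_k(A)$ and $Z=B_r/\tau\in\cP_r$. Since
$A\circ B\succeq\tau(A\circ Z)$ and $n-(s-1)=k+r-1$, the assertion about
\eqref{eq:matrix} follows if $A\circ Z-\gamma\mu(I\circ Z)$ has fewer than $s$
negative eigenvalues. Suppose that it has at least $s$. Then some $n\times s$
matrix $V$ satisfies
\[
0\preceq V^*(A\circ Z)V\prec\gamma\mu\,V^*(I\circ Z)V.
\]
The right-hand side is positive definite, so we may normalize $V$ and choose
$\eta$ in such a way that
\[
V^*(I\circ Z)V=I,\qquad V^*(A\circ Z)V\preceq\eta I,\qquad0<\eta<\gamma\mu.
\]
We claim that there are $Y\succeq Z$ and a set $T$ of size $r+h$ such that
\begin{equation}\label{eq:claim}
Y[T]\in\cP_r\qquad\text{and}\qquad V^*(A\circ Y)V\preceq(\eta/\gamma)I.
\end{equation}
If $h=n-r$, take $Y=Z$. If $h<n-r$ and $q=s$, apply Theorem~\ref{thm:enlarge} to
\[
\Phi(X)=\eta^{-1}V^*(A\circ X)V,
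\]
which preserves positive semidefiniteness by the Schur Product Theorem. If $h<n-r$
and $q=r_B$, apply it to $\Phi(X)=F^*XF$, in which the $q$ columns of $F$ span the
range of $Z$ and $F^*ZF=I$. In this case, $Y$ and $Z$ have the same range and
$F^*YF\preceq\gamma^{-1}F^*ZF$, so $Y\preceq Z/\gamma$. Then
$A\circ Y\preceq(A\circ Z)/\gamma$, and \eqref{eq:claim} follows again.

Let $C=A-\mu I$, so $\mu_k(C)=0$. Since $I\circ Y\succeq I\circ Z$, we obtain
\[
V^*(C\circ Y)V\preceq(\eta/\gamma)I-\mu I\prec0,
\qquad\text{and hence}\qquad\nu(C\circ Y)\ge s.
\]
(i) If $h=s$, then $|T|=n-k+2$. Because $0\preceq I-Y[T]\preceq I$,
Lemma~\ref{lem:count} gives
\[
\nu(C\circ Y)<\|I-Y[T]\|_F^2\le\tr(I-Y[T])=s.
\]
(ii) If $h=k-1$, then $|T|=k+r-1$. Theorem~\ref{thm:prior} ensures that
$C[T]\circ Y[T]\succeq0$, and \eqref{eq:interlace} gives
$\nu(C\circ Y)\le n-|T|=s-1$.

Each case is a contradiction. This proves the assertion about \eqref{eq:matrix},
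and \eqref{eq:main} follows from $I\circ B_r\succeq\beta_r(B)I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
Here $r\le r_B$ and $B_r=B$, so $\beta_r(B)=1$ and \eqref{eq:corr} follows. If $A$
is a correlation matrix, then $A\circ B$ has trace $n$ and
$0\preceq A\circ B\preceq A\circ(n/r)I=(n/r)I$. For $j\le r$, we therefore have
$n\le(j-1)n/r+n\lambda_j(A\circ B)$, that is, $\lambda_j(A\circ B)\ge(r-j+1)/r$.
The product of these $r$ eigenvalues is at least $r!/r^r\ge e^{-r}\ge9^{-r}$. Now
use \eqref{eq:corr} for the other $n-r$ eigenvalues.
\end{proof}

\section{Sharpness and indefinite factors}\label{sec:sharp}

Let $\mathbf f_a\in\mathbb C^n$ have entries $e^{2\pi\mathrm iaj/n}$,
$j\in\{1,\ldots,n\}$. The second part of the next result uses the usual
Vandermonde construction; compare \cite[Proposition 2.4]{LY}.

\begin{proposition}\label{prop:sharp}
Let $k\ge2$, $r\ge1$, and $k+r-1\le n$.
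\newline
(a) For every correlation matrix $B\in M_n$ with $\lambda_1(B)\le n/r$,
\[
\frac19<\inf\Bigl\{\frac{\lambda_{k+r-1}(A\circ B)}{\mu_k(A)}:A\succeq0,\ k_A\ge k\Bigr\}\le1,
\]
and the infimum is $1$ if $k=2$.
\newline
(b) If $k+r\le n$, there are such matrices $A$ and $B$ with
$\lambda_{k+r}(A\circ B)=0$.
\end{proposition}

\begin{proof}
For (a), use Theorem~\ref{thm:main} and the choice $A=I$. For (b), take
\begin{equation}\label{eq:fourier}
A=\sum_{a=0}^{k-1}\mathbf f_a\mathbf f_a^*,\qquad
B=\frac1r\sum_{b=0}^{r-1}\mathbf f_b\mathbf f_b^*.
\end{equation}
Then $k_A=k$, and $B$ is a correlation matrix with $\lambda_1(B)=n/r$. Since
$\mathbf f_a\circ\mathbf f_b=\mathbf f_{a+b}$, the product has rank $k+r-1$.
\end{proof}

The hypothesis $k\ge2$ may look like an artifact of Lemma~\ref{lem:count}, since
\eqref{eq:rank} holds for $k_A=1$. In fact it is essential. To show this, we use a
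theorem of Limonova and Temlyakov \cite[Theorem 1.1]{LT} in the following form.
There are absolute constants $K_1,K_2,K_3>0$ with this property. Let $\mathcal V$
be an $N$-dimensional space of continuous complex functions on a compact subset of
a Euclidean space, equipped with a probability measure. Suppose that an
$L^2$-orthonormal basis of $\mathcal V$ satisfies $\sum_j|\phi_j|^2\le N$
everywhere. Then there are points $w_1,\ldots,w_n$, with $n\le K_1N$, such that
\begin{equation}\label{eq:sampling}
K_2\|f\|^2\le\frac1n\sum_{i=1}^n|f(w_i)|^2\le K_3\|f\|^2,\qquad f\in\mathcal V.
\end{equation}

\begin{theorem}\label{thm:one}
Let $c_r$ be the largest number such that
$\lambda_r(A\circ B)\ge c_r\,\mu_1(A)\beta_r(B)$ for all $n$ and all positive
semidefinite $A,B\in M_n$ with $r_B\ge r$. There is an absolute constant $K$ such
that
\[
1/r\le c_r\le K/r.
\]
The upper bound remains true if $A$ is required to be a complex correlation matrix
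and $B$ a rank-$r$ orthogonal projection.
\end{theorem}

\begin{proof}
For the lower bound, we may assume that $\mu_1(A)>0$. Write $A=D\widehat AD$, in
which $\widehat A$ is a correlation matrix and $D$ is positive diagonal, and let
$Z=B_r/\tau$. Since $0\preceq\widehat A\circ Z\preceq I$ and
$\tr(\widehat A\circ Z)=r$, we have
\[
\lambda_r(\widehat A\circ Z)\ge\frac1{n-r+1}\ge\frac1n\ge\frac1r\min_iz_{ii}.
\]
Moreover, $A\circ B\succeq\tau D(\widehat A\circ Z)D$ and $D^2\succeq\mu_1(A)I$, so
$\lambda_r(A\circ B)\ge\tau\mu_1(A)\lambda_r(\widehat A\circ Z)$. Thus $c_r\ge1/r$.

For the upper bound, give the unit sphere in $\mathbb C^2$ its uniform probability
measure, and denote its points by $w=(x,y)$. The monomials are orthogonal, and
$\|x^ay^b\|^2=a!\,b!/(a+b+1)!$. Let $\mathcal H_m$ be the $(m+1)$-dimensional space
of homogeneous polynomials of degree $m$ in $x$ and $y$. For $F\in\mathcal H_r$,
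let $F_x$ and $F_y$ be its partial derivatives and put
$\Lambda F=\bar xF_y-\bar yF_x$. If $F=x^ay^b$ with $a+b=r$, then
$\Lambda F=x^{a-1}y^{b-1}(b|x|^2-a|y|^2)$, and the formula for the norms gives
\[
\|\Lambda F\|^2=\frac{r\,a!\,b!}{(r+1)!},\qquad
\|F_x\|^2+\|F_y\|^2=\frac{r\,a!\,b!}{r!}.
\]
The functions $\Lambda(x^ay^b)$ are mutually orthogonal, because the rotation
$(x,y)\mapsto(e^{\mathrm i\theta}x,e^{-\mathrm i\theta}y)$ multiplies them by the
distinct characters $e^{\mathrm i(a-b)\theta}$. Hence
\begin{equation}\label{eq:sphere}
\|\Lambda F\|^2=\frac{\|F_x\|^2+\|F_y\|^2}{r+1},\qquad F\in\mathcal H_r.
\end{equation}

The number $\Lambda F(w)$ is the derivative of $F$ at $w$ in the direction
$(-\bar y,\bar x)$, so $\Lambda$ commutes with the action of $SU(2)$. Thus
$\mathcal H_{r-1}$ and $\mathcal V=\mathcal H_{r-1}+\Lambda\mathcal H_r$ are
invariant under this group, which acts transitively on the sphere. For an
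orthonormal basis of either space, $\sum_j|\phi_j|^2$ is therefore constant and
equal to the dimension. Since $\dim\mathcal V\le3r$, we can choose $n\le3K_1r$
points $w_i=(x_i,y_i)$ that satisfy \eqref{eq:sampling}.

Let $Sf=n^{-1/2}[f(w_i)]\in\mathbb C^n$. The map $S$ is injective on $\mathcal V$,
so the orthogonal projection $P$ onto $S\mathcal H_{r-1}$ has rank $r$. For each
$i$, some $f\in\mathcal H_{r-1}$ has $\|f\|=1$ and $|f(w_i)|^2=r$. Consequently,
\[
p_{ii}\ge\frac{|f(w_i)|^2}{n\|Sf\|^2}\ge\frac r{K_3n}\ge\frac1{3K_1K_3}.
\]
Let $A=[\bar x_ix_j+\bar y_iy_j]$, which is a correlation matrix. Then
$A\circ P=WW^*$, in which $W$ is the map
\[
W:S\mathcal H_{r-1}\oplus S\mathcal H_{r-1}\to\mathbb C^n,\qquad
W(Sf,Sg)=S(\bar xf+\bar yg).
\]
The domain of $W$ has dimension $2r$. The pairs $(SF_y,-SF_x)$ with
$F\in\mathcal H_r$ form a subspace of dimension $r+1$. On this subspace,
\eqref{eq:sampling} and \eqref{eq:sphere} show that the Rayleigh quotient of $W^*W$
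is at most $K_3/(K_2(r+1))$. At most $r-1$ eigenvalues of $W^*W$ can exceed that
number, so
\[
\lambda_r(A\circ P)\le\frac{K_3}{K_2(r+1)}.
\]
Since $\mu_1(A)=1$ and $\beta_r(P)=\min_ip_{ii}$, we may take $K=3K_1K_3^2/K_2$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses the positive semidefiniteness of $A$ to
control the enlargement. Lemma~\ref{lem:count} does not need it, and it gives a
version of Theorem~\ref{thm:prior} in which the order $k$ is not tied to $n-r+1$.
The constant is now $1$, but the index moves.

\begin{proposition}\label{prop:indefinite}
Let $k\ge2$, $r\ge1$, and $k+r-1\le n$, and put $m=\lceil(k-2)r/n\rceil$. If
$C\in M_n$ is Hermitian, $\mu_k(C)\ge0$, and $Z\in\cP_r$, then $C\circ Z$ has at
least $k+r-1-m$ nonnegative eigenvalues. Consequently, for positive semidefinite
$A,B\in M_n$ with $r_B\ge r$,
\[
\lambda_{k+r-1-m}(A\circ B)\ge\mu_k(A)\,\beta_r(B).
\]
\end{proposition}

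\begin{proof}
Let $s=n-k-r+2$, and let $T$ index the $n-k+2$ smallest diagonal entries of $I-Z$.
Then
\[
\|I-Z[T]\|_F^2\le\tr(I-Z[T])\le\frac{(n-k+2)(n-r)}n=s+\frac{(k-2)r}n.
\]
Lemma~\ref{lem:count} gives $\nu(C\circ Z)\le s+m-1$, which is the first assertion.
For the second, take $C=A-\mu_k(A)I$ and $Z=B_r/\tau$.
\end{proof}

In particular, $m\le1$ whenever $(k-2)r\le n$.

\section{Quantitative comparisons}\label{sec:examples}

\begin{example}
For the matrices in \eqref{eq:first}, we have $\mu_2(A)=1-c$ and $\lambda_1(B)=2$.
Theorem~\ref{thm:main} with $k=r=2$ gives $\lambda_3(A\circ B)\ge1-c\approx0.293$.
Each $3\times3$ principal submatrix of $B$ has eigenvalues $2,1,0$, and its range
projection has least diagonal entry $1/2$. Thus \eqref{eq:HLXY}, applied to such a
submatrix, gives $(1-c)/2\approx0.146$, while \eqref{eq:LY} gives
$(1-c)^2\approx0.086$. The true value is $1$.
\end{example}

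\begin{example}\label{ex:submatrix}
The gap in the preceding example can be arbitrarily large. Let $P$ be any rank-$r$
orthogonal projection with constant diagonal $r/n$. Let $A\succeq0$ have
$k_A=r_A=k\ge2$, and suppose that $k+r-1<n$. Write $P=UU^*$ with $U^*U=I_r$. Every
row of $U$ has squared norm $r/n$, so
\[
\lambda_r(P[T])\le1-r/n
\]
for every $T$ of size $k+r-1$. Since $\mu_{k+1}(A)=0$, the only term of
\eqref{eq:HLXY} that can be positive for $A[T]\circ P[T]$ is the one of rank $r$,
and it is at most $(1-r/n)\mu_k(A[T])$. Likewise, $\mu_r(P)\le1-r/n$, so
\eqref{eq:LY} gives at most $(1-r/n)\mu_k(A)$. In contrast, Theorem~\ref{thm:main}
gives
\[
\lambda_{k+r-1}(A\circ P)\ge\gamma\,\frac rn\,\mu_k(A).
\]
For $n=1000$, $r=990$, and $k=2$, the coefficient is $0.99$, compared with at most
$0.01$ for the earlier bounds.
\end{example}

\begin{example}
The bounds \eqref{eq:corr} can have the correct order for all $k$ at once. Fix $n$
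and $r<n$, take $B$ from \eqref{eq:fourier}, and for $0<\varepsilon<1$ let
\[
A_\varepsilon=\rho^{-1}\sum_{a=0}^{n-1}\varepsilon^a\mathbf f_a\mathbf f_a^*,
\qquad\rho=\sum_{a=0}^{n-1}\varepsilon^a.
\]
This correlation matrix has $\lambda_k(A_\varepsilon)=n\varepsilon^{k-1}/\rho$, and
it dominates $\varepsilon^{k-1}/\rho$ times the matrix $A$ in \eqref{eq:fourier}.
Hence $\mu_k(A_\varepsilon)$ has exact order $\varepsilon^{k-1}$ as
$\varepsilon\downarrow0$. The eigenvalues of $A_\varepsilon\circ B$ are
\[
\frac n{r\rho}\sum_{b=0}^{r-1}\varepsilon^{(j-b)\bmod n},\qquad j\in\{0,\ldots,n-1\}.
\]
The $r$ largest tend to $n/r$, and
$\lambda_{k+r-1}(A_\varepsilon\circ B)\sim(n/r)\varepsilon^{k-1}$ for
$k\in\{2,\ldots,n-r+1\}$. Both sides of \eqref{eq:det} therefore have order
$\varepsilon^{(n-r)(n-r+1)/2}$. Using \eqref{eq:HLXY} for every eigenvalue gives only
the order $\varepsilon^{n(n-r)}$.
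\end{example}

\section{Hadamard products in array signal processing}\label{sec:array}

Suppose that a uniform linear array receives $n$ sources with distinct spatial
frequencies $\omega_1,\ldots,\omega_n\in[-\pi,\pi)$ and covariance matrix
$\Sigma\succeq0$, in white noise of power $\sigma^2$. Let
$V_m=[e^{\mathrm i(j-1)\omega_l}]$ be the $m\times n$ steering matrix. Spatial
smoothing with $k$ subarrays of $m\ge n$ sensors each produces the covariance matrix
\[
R=\frac1kV_m\bigl(\Sigma\circ\overline{V_k^*V_k}\bigr)V_m^*+\sigma^2I;
\]
see \cite{YST} and \cite[Section 6]{HLXY}. The analysis in \cite{HLXY} applies when
$k+r_\Sigma-1\ge n$. With fewer subarrays the Hadamard product may be singular, and
one wants to know how many eigenvalues of $R$ still stand above the noise level, and
by how much.

Let $k\ge2$, $1\le r\le r_\Sigma$, and $k+r-1\le n$. Theorem~\ref{thm:main} gives
\[
\lambda_{k+r-1}(R)-\sigma^2\ge
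\frac{\lambda_{\min}(V_m^*V_m)}{9k}\,\mu_k(V_k^*V_k)\,\beta_r(\Sigma).
\]
The right-hand side is positive if every source has positive power. The factor
$\mu_k(V_k^*V_k)$ involves only the worst group of $k$ frequencies. If all sources
have unit power and $r\le n/\lambda_1(\Sigma)$, then $\beta_r(\Sigma)=1$. This
remains so when some sources are fully coherent, in which case $\mu_r(\Sigma)=0$ for
$r\ge2$ and \eqref{eq:LY} gives no information at that index.

\section{Conclusion}\label{sec:conclusion}

For $k\ge2$, the rank inequality \eqref{eq:rank} has a quantitative form whose
constant is independent of the order and the ranks of the factors. For $k=1$ and
complex matrices, it does not.

The best constant in \eqref{eq:main} lies between $1/9$ and $1$, and we have not
found it. It would be $1$ if the term $m$ could be removed from
Proposition~\ref{prop:indefinite}. Thus the remaining question is whether
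$\mu_k(C)\ge0$, $k\ge3$, and $Z\in\cP_r$ always force $C\circ Z$ to have at least
$\min\{n,k+r-1\}$ nonnegative eigenvalues.

\end{document}
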